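# Trapped at the Boundary: the True Efficiency-Robustness Tradeoff of Dueling Bandit Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Dueling Bandit Gradient Descent (DBGD) under imperfect human feedback. Yue and Joachims (2009) state that DBGD has regret $O(\sqrt d\,T^{3/4})$ on every bounded convex action set. Cheng, Yao, Liu and Xu (2024) extend this to a tradeoff $O(\sqrt d\,T^{1-\alpha}+\sqrt d\,T^{\alpha+\rho})$ under total corruption $T^\rho$. We show that both guarantees are false, even without corruption. Every prescribed tuning with $\alpha<1/4$ has linear regret for a linear utility on a triangle, and the original tuning has linear regret on a Euclidean ball up to horizon $e^{\Omega(\sqrt d)}$. We then determine the correct guarantees on the ball, up to logarithms. The best tuning has regret $\tilde\Theta(\min\{T,(dT)^{3/4}\})$, and insisting on regret $A$ without corruption costs $\tilde\Theta(\min\{T,A+dTC/A\})$ under corruption $C$. This frontier is the same for decaying and for arbitrary corruption. Over general convex sets, every tuning has regret $\tilde\Omega(\min\{T,dT^{3/4}\})$.

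## 1 Introduction

Search engines, recommender systems and generative models are often tuned by showing a user two options and recording the winner. Yue and Joachims (2009) formalized this task as the dueling bandit problem and proposed DBGD to solve it. DBGD compares its current action with a random probe at distance $\delta$, and takes a step of length $\gamma$ in that direction if the probe wins. Cheng et al. (2024) considered users whose comparisons are corrupted. They argued that enlarging $\delta$ trades efficiency for robustness, and asked whether their upper bounds under arbitrary corruption are tight.

However, both analyses miss an effect of the boundary. A probe that leaves the action set is projected back before the user sees it, while the step still follows the unprojected direction. DBGD therefore climbs a smoothed version of the utility *composed with the projection*. This function is not concave, and it can have local maxima far from the optimum. Only the algorithm's own noise can free it from them, and enlarging $\delta$ makes escape exponentially slower.

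**Our Results and Contributions.** We show that the ratio $B=\delta^2/\gamma$ governs this effect.

Our first main result constructs three traps, each causing linear regret in a range of $B$ (Theorem 1). They refute the regret theorem of Yue and Joachims and the robustness claim for DBGD in Proposition 3 of Cheng et al. They also lead to lower bounds for *every* choice of $(\gamma,\delta)$ (Theorem 2). The classical bound promises small average regret after about $d^2$ comparisons. Up to logarithms, DBGD needs $d^3$ on the ball and at least $d^4$ on general sets.

Our second main result is a matching upper bound on the ball, valid under arbitrary corruption (Theorem 3). Together, the results determine the worst-case regret on the ball, up to logarithms, for all tunings outside a polylogarithmic window around $B=\sqrt d$. They also answer the tightness question for DBGD. On the ball, the curve stated by Cheng et al. is unimprovable up to logarithms. It is attained by a different tuning, and only when $T^{1-4\alpha}\gtrsim d$. Over general convex sets, no tuning attains it in high dimension.

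**Comparisons with Related Works.** The closest criticism of DBGD is by Oosterhuis and de Rijke (2019), who show that the hypotheses of its regret theorem fail for common ranking models. Our examples satisfy the hypotheses and violate the conclusion. Cheng et al. state an $\Omega(T^{1-\alpha})$ lower bound for their own tuning, with no dependence on $d$. Hu et al. (2016) prove lower bounds for abstract biased gradient oracles, and Rajaraman and Han (2026) prove minimax lower bounds for convex bandits with reward feedback. None of these results conflicts with an $O(\sqrt d\,T^{3/4})$ guarantee.

Flaxman et al. (2005), Kumagai (2017) and Lu et al. (2026) keep their probes feasible by shrinking the domain or using a barrier. Our counterexamples do not apply to those algorithms, or to the RoSMID algorithm of Cheng et al. The mechanism in our planar example is related to a known fact in optimization: a rescaled gradient step followed by a Euclidean projection need not make progress (Bertsekas, 1982). We bound escape times by the drift method of Hajek (1982).

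## 2 The Problem of Tuning DBGD under Imperfect Feedback

**Notation.** Throughout, $d,T\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\Pi$ for the projection onto the action set. The vector $u$ is uniform on the unit sphere, and $x$ is uniform on $\mathbb B$. The letters $k$ and $K$ denote sufficiently small and sufficiently large positive constants, which may change between occurrences. They depend only on the link function, as do the constants in $O(\cdot)$.

**Basics of Continuous Dueling Bandits.** The action set $\mathcal A\subset\mathbb R^d$ is a convex body of diameter at most $2$. The utility $\mu$ is concave and $1$-Lipschitz, with maximizer $a^*$ and gap $\Delta(a)=\mu(a^*)-\mu(a)$. The link $\sigma:\mathbb R\to[0,1]$ is twice continuously differentiable and concave on $[0,\infty)$. It satisfies $\sigma(v)+\sigma(-v)=1$, and $\sigma'>0$ on $[-2,2]$. The logistic link is an example. Put $\beta=\sigma'(0)$, which is the Lipschitz constant of $\sigma$, and $p_0=\sigma(-2)>0$.

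> **Algorithm 1: DBGD** (Yue and Joachims, 2009)
>
> **Input:** step size $\gamma>0$, exploration radius $\delta>0$, start $a_1\in\mathcal A$.
>
> For $t=1,\dots,T$:
> 1. Draw a uniform unit vector $u_t$ and set $a_t'=\Pi(a_t+\delta u_t)$.
> 2. Observe $Y_t\sim\mathrm{Bernoulli}\big(\sigma(\mu(a_t')-\mu(a_t)+c_t)\big)$.
> 3. Set $a_{t+1}=\Pi(a_t+\gamma Y_tu_t)$.

Both earlier papers start at the origin and allow any set containing it. After a translation, this is the same as allowing any $a_1\in\mathcal A$.

**Modeling Imperfect Feedback.** The corruption $c_t$ may depend on the past and on $u_t$. *Arbitrary corruption with budget $C$* requires only $\sum_t|c_t|\le C$. Cheng et al. call feedback *$\rho$-imperfect* if $|c_t|\le C_\kappa t^{\rho-1}$, where $\rho\in[0,1]$. Our lower bounds use corruption with $|c_t|\le C/T$, which is $\rho$-imperfect when $C=C_\kappa T^\rho$.

**Learning Goal.** The regret is
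$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[\sigma(\Delta(a_t))+\sigma(\Delta(a_t'))-1\big].$$
It is at most $T$, and is within constant factors of $\mathbb E\sum_t[\Delta(a_t)+\Delta(a_t')]$. For a fixed tuning $(\gamma,\delta)$, we consider three suprema of the regret over utilities and starting points:

- $W(C)$: on $\mathbb B$, under arbitrary corruption with budget $C$;
- $W^{\rm imp}(C)$: on $\mathbb B$, under corruption with $|c_t|\le C/T$;
- $W^{\rm all}$: over all action sets, without corruption.

Thus $W(0)\le W^{\rm imp}(C)\le W(C)$ and $W(0)\le W^{\rm all}$. In $W^{\rm all}$, as in the earlier papers, the tuning does not depend on the shape of $\mathcal A$. We abbreviate
$$B=\frac{\delta^2}{\gamma},\qquad \ell=\frac{\delta}{\sqrt d},\qquad \eta=\frac{\beta\gamma\delta}{d},\qquad Q=\frac d{\gamma\delta}+\frac{d\gamma T}{\delta}.$$

Without corruption, the mean unprojected step from $a$ is approximately $\eta g(a)$ (Lemma 3), where
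$$g(a)=\frac d\delta\,\mathbb E\big[\mu(\Pi(a+\delta u))\,u\big]=\mathbb E\,\nabla(\mu\circ\Pi)(a+\delta x).$$

## 3 The Intrinsic Limit of DBGD

We begin with the step at which the earlier analyses fail. They need $g(a)$ to point toward $a^*$ whenever $a$ is far from optimal. It can point away.

**Lemma 1 (Reversed Gradient).** *Let $\mathcal A=\{(s,y):0\le y\le s\le1\}$ and $\mu(s,y)=(s-8y)/10$, so that $a^*=(1,0)$. For every $\delta\le1$, we have $g(0)=(-\frac1{20},-\frac3{16})$.*

*Proof.* On the disc $\delta\mathbb B$, the Jacobian of $\Pi$ is the identity on a sector of angle $\pi/4$. On the two adjacent quarter discs, it is the orthogonal projector onto $(1,0)$ or $(1,1)$. Elsewhere it is zero. Its average is
$$\frac18I+\frac14\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac18\begin{pmatrix}1&1\\1&1\end{pmatrix}=\begin{pmatrix}1/2&1/8\\1/8&1/4\end{pmatrix}.$$
Apply this matrix to $\nabla\mu=(1,-8)/10$. ∎

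Here $\Delta(0)=1/10$, but $\langle g(0),a^*\rangle=-1/20$. For small $\delta$ and a single round, this contradicts the approximate convexity inequality that Cheng et al. quote as Lemma 4 of Yue and Joachims. The next theorem shows that the resulting regret bounds fail too.

**Theorem 1 (Boundary Traps).** *Suppose there is no corruption, $\delta\le k$ and $\gamma\le k\delta/d$. In each of the following cases, there is an instance of the stated kind with $\mathrm{Reg}_T\ge kT$.*

*(a) $d=2$ and $B\ge K\log T$: the instance of Lemma 1, with $a_1=0$.*

*(b) $B\ge K\sqrt d\log T$: the unit ball, with an infinitely differentiable, strongly concave utility whose maximizer is interior.*

*(c) $K\log T\le B\le kd$: a convex body depending on $d$ and $\delta$.*

*Proof Sketch.* In (a), the reversed gradient persists within distance $k\delta$ of the vertex. In (b), the utility has a ridge running from the boundary to the optimum. Probes lose utility by falling off the ridge. Near the boundary, projection damps the probes and reduces this loss, which creates a well of depth about $\ell$. In (c), the body is a thin tube whose corners are cut off at one end. The probes feel the cut but the iterates do not, and the well has depth about $\delta$. Leaving a well of depth $w$ takes $\exp(\Omega(w\delta/\gamma))$ rounds. The full proof is in Appendix B.

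**Corollary 1 (The Published Tunings).** *Let $\gamma=\Theta(T^{-1/2})$ and $\delta=\Theta(\sqrt d\,T^{-\alpha})$, with no corruption.*

1. *If $0<\alpha<1/4$, then $\mathrm{Reg}_T\ge kT$ on the fixed instance of Lemma 1 for all large $T$.*
2. *If $\alpha=1/4$ and $Kd^2\le T\le e^{k\sqrt d}$, then $\mathrm{Reg}_T\ge kT$ on an instance from Theorem 1(b).*

*Proof.* We have $B=\Theta(dT^{1/2-2\alpha})$ and $d\gamma/\delta=\Theta(\sqrt d\,T^{\alpha-1/2})$. Apply Theorem 1. ∎

Part 1 contradicts the bound of Cheng et al. for $\rho=0$. Part 2 contradicts the bound of Yue and Joachims, which is asserted for all $T$ above a threshold of order $d^2$ and whose constants involve only the radius, the Lipschitz constant of $\mu$ and the link. For example, at $T=d^3$ that bound is $O(d^{11/4})$, while the regret is $\Omega(d^3)$. Part 2 does not rule out the exponent $3/4$ in a fixed dimension.

Increasing $\gamma$ avoids the traps, but makes the iterates noisier. This limits every tuning.

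**Theorem 2 (Lower Bounds for Every Tuning).** *For all $\gamma,\delta>0$ and $C\ge0$,*
$$W^{\rm imp}(C)\ge k\min\Big\{T,\ Q+\frac{\sqrt d\,\delta T}{\log T}+\frac{\sqrt d\,C}{\delta\log T}\Big\},\qquad W^{\rm all}\ge k\min\Big\{T,\ Q+\frac{d\,\delta T}{\log^2T}\Big\}.$$
*Moreover, $W(0)\ge kT$ whenever $B\ge K\sqrt d\log T$.*

The proof is in Appendix C.

## 4 A Tight Regret Analysis of DBGD on the Ball

We now show that DBGD matches Theorem 2 on the ball as soon as $B$ is slightly below $\sqrt d$.

**Theorem 3.** *If $B\le k\sqrt{d/\log T}$, then for every $C\ge0$,*
$$W(C)\le K\Big(Q+\frac{C\sqrt{d\log T}}{\delta}\Big).$$

*Proof Sketch.* The proof has three steps, carried out in Appendix D.

**Step 1: correcting the gradient inequality.** On the ball, the error caused by projection has an explicit bound.

**Lemma 2 (Corrected Gradient Inequality).** *Let $\mathcal A=\mathbb B$, $\delta\le1$ and $\omega(a)=1-\langle a,a^*\rangle$. For all $a\in\mathbb B$,*
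$$\langle g(a),a^*-a\rangle\ge\Delta(a)-5\delta-\omega(a)\,\mathbb P(|a+\delta x|>1).$$

**Step 2: cancelling the boundary error.** The last term can have constant size, but only in a thin layer near the boundary. We add to the potential $\frac12|a-a^*|^2$ a term that is concave across this layer and proportional to $\omega$. The variance of the steps then produces a negative drift that cancels the error.

**Step 3: bounding the effect of corruption.** The potential depends on $a$ only through $|a|^2$ and $\langle a,a^*\rangle$. With high probability, one altered comparison therefore changes it by only $O(\gamma\sqrt{\log T/d})$.

### 4.1 Applications to the Efficiency-Robustness Tradeoff

Optimizing over the tuning gives the frontier. Both propositions below are proved in Appendix E.

**Proposition 1 (The Frontier of DBGD).** *Let $0<A\le kT$.*

1. *(Robustness) If $A\ge(dT)^{3/4}$, take $\delta=A/(\sqrt d\,T)$ and $\gamma=K\delta^2\sqrt{\log T/d}$. Then, for all $C$ simultaneously,*
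$$W(C)\le K\sqrt{\log T}\,\big(A+dTC/A\big).$$
2. *(Efficiency) Every tuning has $W(0)\ge k\min\{T,(dT)^{3/4}/\sqrt{\log T}\}$. If $W(0)\le A$, then for all $C$,*
$$W^{\rm imp}(C)\ge k\min\{T,\ dTC/(A\log^2T)\}.$$
3. *(General sets) Every tuning has $W^{\rm all}\ge k\min\{T,dT^{3/4}/\log T\}$. If $W^{\rm all}\le A$, then for all $C$,*
$$W^{\rm imp}(C)\ge k\min\{T,\ d^{3/2}TC/(A\log^3T)\}.$$

Setting $A=\sqrt d\,T^{1-\alpha}$ and $C=T^\rho$ gives $dTC/A=\sqrt d\,T^{\alpha+\rho}$, the curve of Cheng et al. On the ball it is reached by $\delta=T^{-\alpha}$ and $\gamma=\tilde\Theta(T^{-2\alpha}/\sqrt d)$, provided $T^{1-4\alpha}\ge d$. The lower bound uses $\rho$-imperfect feedback, while the upper bound allows arbitrary corruption. Hence the decay of human imperfection improves this frontier by at most logarithmic factors.

For comparison, we record what the domain shrinking of Flaxman et al. (2005) achieves.

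**Proposition 2 (Shrinking Removes the Traps).** *Let $\mathcal A=\mathbb B$ and $\delta\le1/2$. Modify DBGD by projecting all iterates, including $a_1$, onto $(1-\delta)\mathbb B$. For every $\gamma$ and every corruption with budget $C$,*
$$\mathrm{Reg}_T\le K\big(Q+\delta T+C\sqrt{d\log T}/\delta\big).$$

With the published tunings, this is $\tilde O(\sqrt d\,T^{1-\alpha}+T^{\alpha+\rho})$. Projecting the probes thus costs at least a factor $\tilde\Omega(d^{1/4})$ in the best regret and $\tilde\Omega(\sqrt d)$ in the corruption term.

## 5 Conclusion

We showed that projecting its probes can trap DBGD, so that its published guarantees fail. We also determined its optimal regret and its efficiency-robustness frontier on the Euclidean ball, up to logarithms. Three questions remain. We do not know whether $dT^{3/4}$ is attainable by the unmodified algorithm on every convex body. Our traps start at the boundary, so a ball started at its center is not covered by Theorem 1. Finally, we treated constant $\gamma$ and $\delta$, as in the earlier papers, and did not analyze time-varying schedules.

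## Appendix A. Preliminaries

We use three standard facts.

**(F1)** For Lipschitz $F$, we have $\mathbb E[F(a+\delta u)u]=\frac\delta d\,\mathbb E\nabla F(a+\delta x)$. This is the divergence theorem, as used by Flaxman et al. (2005).

**(F2)** For $|v|\le1$ and $r\ge0$, each of $\langle v,u\rangle$ and $\langle v,x\rangle$ exceeds $r$ with probability at most $e^{-dr^2/2}$. In particular, the sub-Gaussian norm satisfies $\|\langle v,u\rangle\|_{\psi_2}\le K/\sqrt d$. Every $1$-Lipschitz function of $x$ has variance at most $K/d$.

**(F3)** Let $X=\sqrt d\,x$. Any two coordinates of $X$ have joint density $\frac1{2\pi}(1-|z|^2/d)^{(d-2)/2}$ on $\{|z|^2<d\}$, which is at least $e^{-1/2}/(2\pi)$ on the unit disc. Each coordinate has variance at most $1$. Its density is at most $1$ everywhere and at least $k$ on $[-\frac12,\frac12]$.

For $a\in\mathcal A$, let $p=p(u)=\sigma(\mu(\Pi(a+\delta u))-\mu(a))\ge p_0$ be the uncorrupted probability of a step. The next calculation also appears, for feasible probes, in Lu et al. (2026).

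**Lemma 3 (Mean Step).** *If $\mu$ is $\lambda$-Lipschitz with $\lambda\le1$, then*
$$|g(a)|\le\lambda,\qquad |\gamma\,\mathbb E[pu]|\le\eta\lambda,\qquad |\gamma\,\mathbb E[pu]-\eta g(a)|\le K\eta\delta.$$

*Proof.* The function $F=\mu\circ\Pi-\mu(a)$ is $\lambda$-Lipschitz, and $|F|\le\min\{\delta,2\}$ on $a+\delta\mathbb B$. On that ball, $\sigma(F)$ is $\beta\lambda$-Lipschitz and $\sigma(F)-\beta F$ is $K\delta$-Lipschitz. Apply (F1) to these three functions. ∎

**Lemma 4 (Drift Bound, after Hajek, 1982).** *Consider uncorrupted DBGD. Let finitely many functions $G_j$ satisfy $G_j(a_1)\le0$, let $w_j>0$, and put $\mathcal S=\{a\in\mathcal A:G_j(a)\le w_j\text{ for all }j\}$. Suppose that, given $a_t=a\in\mathcal S$, the increment $G_j(a_{t+1})-G_j(a)$*

- *is always at most $w_j/2$; and*
- *if $G_j(a)\ge0$, is at most a random variable $Z$ with $\mathbb EZ\le-m_j<0$ and $\|Z\|_{\psi_2}\le v_j$.*

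*Then the iterates leave $\mathcal S$ by time $T$ with probability at most $T\sum_j\exp(-kw_jm_j/v_j^2)$.*

*Proof.* We have $\mathbb Ee^{\theta Z}\le\exp(-\theta m_j+K\theta^2v_j^2)$ for $\theta\ge0$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Take $\theta=m_j/(Kv_j^2)$. Considering the two signs of $G_j(a_t)$ gives, for $a_t\in\mathcal S$,
$$\mathbb E[e^{\theta G_j(a_{t+1})}\mid a_t]\le e^{\theta G_j(a_t)}+e^{\theta w_j/2}.$$
At the minimum of $T$ and the exit time, $e^{\theta G_j}$ therefore has mean at most $Te^{\theta w_j/2}$. Apply Markov's inequality and sum over $j$. ∎

## Appendix B. Proof for Theorem 1

In each case, we find a set $\mathcal S$ on which $\Delta\ge k$ and which contains $a_1,\dots,a_T$ with probability at least $1/2$.

### B.1 The triangle

By Lemma 1, $\langle g(0),a\rangle\le-|a|/20$ on $\mathcal A$. By its definition, $g$ is $(2/\delta)$-Lipschitz. Hence $\langle g(a),a/|a|\rangle\le-1/40$ when $0<|a|\le\delta/80$.

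Take $G(a)=|a|-\delta/160$ and $w=\delta/160$. Increments are at most $\gamma\le w/2$. Since $0\in\mathcal A$,
$$|\Pi(a+\gamma Yu)|\le|a+\gamma Yu|\le|a|+\gamma Y\langle a/|a|,u\rangle+\frac{\gamma^2}{2|a|}.$$
For $G(a)\ge0$, we may thus use $Z=\gamma Y\langle a/|a|,u\rangle+80\gamma^2/\delta$. We have $|Z|\le K\gamma$, and Lemma 3 gives
$$\mathbb EZ\le\eta\,(-1/40+K\delta+K/B)\le-k\eta.$$
By Lemma 4, the exit probability is at most $Te^{-kB}\le1/2$. On $\mathcal S$, we have $\Delta\ge1/10-\delta/80$. ∎

### B.2 The ball

Fix a unit vector $e$ and put $h=1/\sqrt2$. For a small constant $\lambda\le1/8$, let
$$\mu(a)=-\tfrac12\sqrt{(\langle a,e\rangle-h)^2+\lambda^2\ell^2}-\lambda|a-he|^2.$$
This utility is smooth, strongly concave and $1$-Lipschitz on $\mathbb B$, with $a^*=he$. Start at a unit vector $a_1$ with $\langle a_1,e\rangle=h$.

Let $g_0$ be the field $g$ of the simpler utility $\mu_0(a)=-\frac12|\langle a,e\rangle-h|$. The difference $\mu-\mu_0$ is the sum of a $4\lambda$-Lipschitz function and a function bounded by $\lambda\ell/2$. By (F1) and $\mathbb E|\langle v,u\rangle|\le|v|/\sqrt d$,
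$$|g-g_0|\le5\lambda. \tag{1}$$

**Step 1: the drift at a flat wall.** Let $(U_1,U_2)$ be two coordinates of $\sqrt d\,u$, and define
$$D_i(s,y)=-\mathbb E\big[U_i\,|s+U_1-(y+U_2)_+|\big],\qquad i=1,2.$$
Both functions are $1$-Lipschitz in each argument. By (F1),
$$D_1=-\mathbb E\,\mathrm{sgn}\big(s+X_1-(y+X_2)_+\big),\qquad D_2=\mathbb E\big[\mathrm{sgn}(s+X_1-y-X_2)\mathbf 1\{X_2>-y\}\big].$$
So $D_1$ is nondecreasing in $y$, and $D_2$ is nondecreasing in $s$. For $s\ge0$, symmetry in $X_1$ gives
$$D_1+D_2=-\mathbb P(|X_1|<s,\ X_2\le-y). \tag{2}$$

Put $m=\mathbb P(|X_1|<\frac12,\ X_2\le-\frac12)$. Applying (F3) on $(-\frac12,\frac12)\times[-\frac34,-\frac12]$ gives $m\ge e^{-1/2}/(8\pi)>1/50$. Exchangeability and Chebyshev's inequality give, respectively,
$$D_2(\tfrac12,\tfrac12)=-\mathbb P(X_1\le-\tfrac12<X_2)\le-m,\qquad D_2(\tfrac52,\tfrac12)\ge\tfrac12-2\,\mathbb P(X_2-X_1>2)\ge0.$$
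Choose $s_*\in[\frac12,\frac52]$ with $D_2(s_*,\frac12)=-m/2$. By (2), also $D_1(s_*,\frac12)\le-m/2$. With $\epsilon=1/400$, we obtain
$$\begin{aligned}
D_1&\le-1/200&&\text{if } s\in[s_*,s_*+\epsilon],\ y\le\tfrac12+\epsilon,\\
D_2&\le-1/200&&\text{if } y\in[\tfrac12,\tfrac12+\epsilon],\ s\le s_*+\epsilon,\\
D_1&\ge1/50&&\text{if } s\le-\tfrac12.
\end{aligned}\tag{3}$$
The first two lines use monotonicity and the Lipschitz bound. The third uses $D_1\ge-\mathbb E\,\mathrm{sgn}(s+X_1)=\mathbb P(|X_1|<|s|)\ge m$.

**Step 2: transferring the drift to the ball.** Put $N=\sqrt{|a|^2+\delta^2}$, and define functions $y,s,r$ of $a\ne0$ by
$$N=1-\ell y,\qquad \frac{\sqrt2\langle a,e\rangle}{N}=1+\ell s,\qquad\frac{\sqrt2\langle a,e\rangle}{|a|}=1+\ell r.$$
We apply Lemma 4 with $w_j=\epsilon\ell$ and
$$G_1=\ell(s-s_*),\qquad G_2=\ell(y-\tfrac12),\qquad G_3=\ell(-\tfrac12-r).$$
All three functions are negative at $a_1$.

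Fix $a\in\mathcal S$. Since $y\le1$, both $N$ and $|a|$ equal $1+O(\delta)$. Since $s\le3$, $r\ge-1$ and $1+\ell r=(1+\ell s)N/|a|$, we have $s\le r$ and $\ell s,\ell r=O(\delta)$. Write $\nu=a/|a|$ and $e=h_1\nu+h_2\tau$, where $\tau\perp\nu$ is a unit vector and $h_2>0$. Then $h_1,h_2=h+O(\delta)$.

Let $z=a+\delta u$, $U_1=\sqrt d\langle u,\tau\rangle$ and $U_2=-\sqrt d\langle u,\nu\rangle$. Put $\xi=\ell(1+|U_1|+|U_2|)\le3\delta$. We have the exact identities
$$|z|^2=N^2-2|a|\ell U_2,\qquad \langle z,e\rangle=\langle a,e\rangle+\ell(h_2U_1-h_1U_2).$$
Taylor expansion gives
$$1-|z|=\ell(y+U_2)+O(\delta\xi),\qquad \frac{\sqrt2\langle z,e\rangle}{|z|}=1+\ell(s+U_1)+O(\delta\xi).$$
Now $\Pi z=(1-(1-|z|)_+)\,z/|z|$. Also $\ell(s+U_1)=O(\delta)$ and $\ell(y+U_2)_+\le\xi$. Therefore
$$\mu_0(\Pi z)=-\frac{h\ell}2\,|s+U_1-(y+U_2)_+|+O(\delta\xi).$$
Multiply by $U_i/\ell$ and take expectations. Using $\mathbb E|U_i|\xi=O(\ell)$ and (1), we get
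$$\langle g,\tau\rangle=\tfrac h2D_1(s,y)+O(\delta+\lambda),\qquad\langle g,-\nu\rangle=\tfrac h2D_2(s,y)+O(\delta+\lambda). \tag{4}$$

The gradients of $G_1,G_2,G_3$ at $a$ are $\tau,-\nu,-\tau$, up to $O(\delta)$. Note that $G_3\ge0$ implies $s\le-\frac12$. For small $\lambda$ and $\delta$, (3) and (4) therefore give
$$\langle\nabla G_j(a),g(a)\rangle\le-k\quad\text{whenever }a\in\mathcal S\text{ and }G_j(a)\ge0. \tag{5}$$

**Step 3: bounding the escape probability.** The $G_j$ have bounded first and second derivatives on $\{\frac12\le|a|\le2\}$. Their increments are thus $O(\gamma)\le\epsilon\ell/2$.

Projecting $a+\gamma u$ leaves $G_3$ unchanged. It cannot increase $G_1$, because $\langle a+\gamma u,e\rangle>0$. If $G_2(a)\ge0$, then $|a|\le1-\ell/2$ and no projection occurs. Hence in all three cases we may use
$$Z=G_j(a+\gamma Yu)-G_j(a)=\gamma Y\langle\nabla G_j(a),u\rangle+O(\gamma^2).$$
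By (5), Lemma 3 and $\gamma\le k\delta/d$, we have $\mathbb EZ\le-k\eta$. By (F2), $\|Z\|_{\psi_2}\le K\gamma/\sqrt d$. Lemma 4 bounds the exit probability by
$$3T\exp(-k\ell\delta/\gamma)=3T\exp(-kB/\sqrt d)\le\tfrac12.$$
On $\mathcal S$, we have $|a-he|^2=\frac12+O(\delta)$, so $\Delta\ge\lambda/4$. ∎

### B.3 The tube

The hypothesis implies $d\ge K\log T$. Put $n=d-1$, $b=\ell/40$ and $D=b\sqrt n=\Theta(\delta)$. Let
$$\mathcal A=\{(s,y)\in[0,1]\times[-b,b]^n:\ |y|\le0.9D+s\},\qquad \mu(s,y)=\frac s4-\frac{|y|}2,\qquad a_1=0.$$
The maximizer is $(1,0)$. Write $\mathrm{clip}$ for the projection onto $[-b,b]^n$.

**Step 1: the probes push $s$ downward.** Fix $a=(s,y)\in\mathcal A$ with $s\in[0.01D,0.02D]$, and let $(z_0,z)=a+\delta x$. By (F3), $\mathbb P(|z_i|<b)\le1/20$ for $i\ge1$, so $\mathbb E|\mathrm{clip}\,z|^2\ge0.95D^2$. By (F2), both $|\mathrm{clip}\,z|$ and $z_0$ have variance at most $KD^2/d$. With probability at least $1-K/d$, therefore,
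$$|\mathrm{clip}\,z|\ge0.95D\quad\text{and}\quad 0<z_0<0.03D. \tag{6}$$

On this event we can compute the projection. Let $f(\theta)=|\mathrm{clip}(\theta z)|$. By monotonicity, a unique $\theta\in(\frac12,1)$ solves
$$f(\theta)(2-1/\theta)=0.9D+z_0. \tag{7}$$
We claim that $\Pi(z_0,z)=(s',y')$, where $s'=f(\theta)-0.9D$ and $y'=\mathrm{clip}(\theta z)$. To see this, give the conical constraint the multiplier $f(\theta)(1/\theta-1)>0$. By (7), this multiplier equals $s'-z_0$, which is the optimality condition in $s$. The condition in $y$ requires $z-y'/\theta$ to be normal to the cube at $y'$, which holds by the definition of $y'$. Finally, $0<s'<1$.

It follows that $\mu(\Pi(z_0,z))=-(f(\theta)+0.9D)/4$. Apart from finitely many $\theta$,
$$f'(\theta)=\frac{\theta}{f(\theta)}\sum_{i\ge1:\,|\theta z_i|<b}z_i^2\le\frac{f(\theta)}\theta\le2f(\theta).$$
Differentiating (7) and using $f\le D$, we obtain
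$$\frac{\partial f(\theta)}{\partial z_0}=\frac{f'}{f'(2-1/\theta)+f/\theta^2}\ge\frac{f'}{6f}\ge\frac1{12D^2}\sum_{i\ge1:\,|z_i|<b}z_i^2.$$
The last expression is at most $1$. Its mean is at least $k$, since $\mathbb P(b/2\le z_i<b)\ge k$ by (F3). Off the event (6), we use $|\nabla(\mu\circ\Pi)|\le1$. As $d$ is large, the $s$-coordinate of $g(a)$ is at most $-k$.

**Step 2: the iterates avoid the cut.** Let $\phi(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and $\phi=0$ elsewhere. Put $V=\sum_i\phi(y_i/b)$, which is unchanged by clipping. We apply Lemma 4 with
$$G_1=s-0.01D,\quad w_1=0.01D,\qquad G_2=n/4-V,\quad w_2=n/20.$$
Both functions are negative at $a_1$. Their increments are at most $\gamma\le w_1/2$ and $K\sqrt d\,\gamma/b\le w_2/2$.

Since $t^2\le1-\phi(t)$ on $[-1,1]$, every point of $\mathcal S$ has $|y|\le\sqrt{0.8}\,D<0.9D-\gamma$. A step from $\mathcal S$ is therefore projected simply by clipping each coordinate.

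If $G_1\ge0$, the increment of $G_1$ is $\gamma Y$ times the $s$-coordinate of $u$. By Step 1 and Lemma 3, we may take $m_1=k\eta$ and $v_1=K\gamma/\sqrt d$.

For $G_2$, note that $\phi''=\frac{\pi^2}2(1-2\phi)$ on $[-1,1]$, with one-sided derivatives at the endpoints. For $|t|\le1$ and all real $j$,
$$\phi(t+j)\ge\phi(t)+\phi'(t)j+\tfrac12\iota\,\phi''(t)j^2-K|j|^3, \tag{8}$$
where $\iota=0$ if $\phi''(t)>0$ and $tj>0$, and $\iota=1$ otherwise. If $|t+j|\le1$, this follows from Taylor's theorem. If $|j|\ge1/2$, it holds for large $K$. In the remaining case, $|t|>1/2$ and $tj>0$, and it follows from the convexity of $\phi$ on each of $(-\infty,-\frac12]$ and $[\frac12,\infty)$.

Take $t=y_i/b$ and $j=\gamma u_i/b$. By symmetry of $u_i$,
$$\mathbb E[\iota\,\phi''j^2]=\frac{\gamma^2}{db^2}\min\{\phi'',\phi''/2\}\ge\frac{\pi^2\gamma^2}{4db^2}(1-3\phi).$$
Multiply (8) by $p=\frac12+O(\delta)$, sum over $i$, and bound the linear terms by Lemma 3 and $|\nabla V|\le K\sqrt d/b$. The mean increment of $V$ is then at least
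$$\frac{\gamma^2}{b^2}\Big(\frac{\pi^2(n-3V)}{16d}-K\delta-\frac{K\gamma}b-\frac{KB}d\Big).$$
When $G_2\ge0$, we have $n-3V\ge n/4$, and this is at least $m_2=k\gamma^2/b^2$. The increment equals $\gamma Y\langle\nabla V,u\rangle+O(\gamma^2/b^2)$, so we may take $v_2=K\gamma/b$.

Lemma 4 bounds the exit probability by $T(e^{-kB}+e^{-kd})\le1/2$. On $\mathcal S$, we have $\Delta\ge(1-0.02D)/4$. ∎

## Appendix C. Proof for Theorem 2

**Step 1: large probes or steps.** Take $\mu(a)=-|a|$ on $\mathbb B$. We always have $|a_t|+|a_t'|\ge\min\{\delta,1\}$. With probability at least $p_0$, we also have $|a_t|+|a_{t+1}|\ge\min\{\gamma,1\}$. So $W(0)\ge kT$ if either $\delta$ or $\gamma$ exceeds a small constant. From now on, assume that both are small.

**Step 2: the term $Q$.** Take $|a_1|=1$ and $\mu(a)=-\lambda|a|$, with
$$\lambda=\min\Big\{1,\ \frac{p_0(\gamma^2+1/T)}{64\eta}\Big\}.$$
Let $\psi(v)=v-v^2/2$ on $[0,1]$, and $\psi=1/2$ beyond. Then $\psi(|a|^2)$ is unchanged by projection, and $\psi'$ is $1$-Lipschitz.

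Write $v=|a_t|^2$ and $\Xi=Y_t(2\gamma\langle a_t,u_t\rangle+\gamma^2)$. Given $a_t$, Lemma 3 yields $\mathbb E\Xi\ge p_0\gamma^2-2\eta\lambda$. Also $\mathbb E\Xi^2\le2\gamma^2v+\gamma^4$. We use
$$\psi(v+\Xi)\ge\psi(v)+(1-v)\Xi-\Xi^2/2,\qquad v\le2\psi(v).$$
For $\gamma^2\le\min\{p_0,1/4\}$, the means $V_t=\mathbb E\psi(|a_t|^2)$ then satisfy
$$V_{t+1}\ge(1-4\gamma^2)V_t+\tfrac12p_0\gamma^2-2\eta\lambda.$$
By the choice of $\lambda$,
$$V_{t+1}-\frac{p_0}{16}\ge(1-4\gamma^2)\Big(V_t-\frac{p_0}{16}\Big)-\frac{p_0}{32T}.$$
Since $V_1=1/2$, induction gives $\mathbb E|a_t|\ge V_t\ge p_0/32$ for $t\le T$. Hence $W(0)\ge k\lambda T\ge k\min\{T,Q\}$.

**Step 3: the price of avoiding the traps.** If $\gamma>k\delta/d$, Step 2 gives $W(0)\ge kT$. Otherwise Theorem 1 applies. Note that $Q\ge d\delta T/B$.

If $B\ge K\sqrt d\log T$, then $W(0)\ge kT$ by Theorem 1(b). If not, then $Q\ge k\sqrt d\,\delta T/\log T$.

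For general sets, suppose that $B\ge K\log^2T$. If $B\le kd$, Theorem 1(c) gives linear regret. If $B>kd$, then $B\ge\sqrt{kK}\sqrt d\log T$, and Theorem 1(b) gives linear regret for large $K$. In the remaining case $B<K\log^2T$, we have $Q\ge kd\delta T/\log^2T$.

**Step 4: imperfect feedback.** We may assume $C>0$ and $\sqrt d\,\delta\le\log T$, since otherwise the previous steps suffice. Consider a reference run on $\mathbb B$ in which the $Y_t$ are fair coins. For a fixed unit vector $e$,
$$|\langle a_t'-a_t,e\rangle|\le\delta|\langle u_t,e\rangle|+(|a_t+\delta u_t|-1)_+\le\delta|\langle u_t,e\rangle|+\delta|\langle u_t,a_t\rangle|+\delta^2/2.$$
By (F2) and $\delta^2\le\ell\log T$, with probability at least $1/2$ this is at most $b:=K\ell\log T$ for all $t\le T$.

Let $\lambda=\min\{1,C/(Tb)\}$ and $\mu_\pm(a)=\pm\lambda\langle a,e\rangle$. Set $c_t=\mu_\pm(a_t)-\mu_\pm(a_t')$ when this has absolute value at most $C/T$, and $c_t=0$ otherwise. Couple both runs with the reference run, using the same directions and the same uniform variables to generate feedback. On the event above, all three runs coincide. The gaps under $\mu_+$ and $\mu_-$ sum to $2\lambda$ at every action. One of the two instances therefore has regret at least
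$$k\lambda T\ge k\min\{T,\ \sqrt d\,C/(\delta\log T)\}.$$
Taking the largest of these lower bounds proves the theorem. ∎

## Appendix D. Proof for Theorem 3

Put $q=\sqrt{2\log T/d}$ and $w=3\delta q$. The hypothesis says that $\delta w\le k\gamma$. We may assume $d\gamma/\delta\le k$, since otherwise $Q\ge kT$ and the claim is trivial. These inequalities give $\delta\le dw\le d\gamma/\delta\le k$, and hence
$$w\le\tfrac14,\qquad \gamma\le w/3,\qquad\gamma\le\delta\le q,\qquad\eta(\delta+w)\le2\beta\gamma^2. \tag{9}$$

**Step 1: correcting the gradient inequality (proof of Lemma 2).** Let $F=\mu\circ\Pi$ be differentiable at $z$, where $|z-a|\le\delta$ and $|z|\ne1$. Put $b=\Pi z$, so that $|b-a|\le\delta$.

If $|z|<1$, concavity gives $\langle\nabla F(z),a^*-b\rangle\ge\Delta(b)$. If $|z|>1$, the Jacobian of $\Pi$ is $(I-bb^\top)/|z|$. As $t\downarrow0$,
$$\Pi\big(z+t|z|(a^*-b)\big)=b+t(a^*-b)+t\,\omega(b)\,b+o(t).$$
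Concavity and the Lipschitz bound give $|z|\langle\nabla F(z),a^*-b\rangle\ge\Delta(b)-\omega(b)$. Removing the factor $|z|$ costs at most $2\delta$. Replacing $b$ by $a$ in the three terms costs at most $3\delta$. Averaging over $z=a+\delta x$ proves Lemma 2.

Define the layer $\mathcal L=\{a\in\mathbb B:|a|^2\ge1-w\}$. For $a\notin\mathcal L$, the event $|a+\delta x|>1$ requires $\langle a,x\rangle>q$, which has probability at most $1/T$. Let $\Phi(a)=\frac12|a-a^*|^2$, and from now on write $z=a+\gamma u$. Lemmas 2 and 3, with (9) and $0\le\omega(a)\le2$, give
$$\mathbb E\big[p\,(\Phi(z)-\Phi(a))\big]\le-\eta\Delta(a)+\eta\,\omega(a)\mathbf 1_{\mathcal L}(a)+K\gamma^2+2\eta/T. \tag{10}$$

**Step 2: cancelling the boundary error.** Define
$$\chi(a)=\frac{(|a|^2-1+w)_+^2}{w},\qquad H=\omega\chi,\qquad\Psi=\Phi-\frac H{10}.$$
On $(1+\gamma)\mathbb B$, (9) gives $0\le\chi\le4w$ and $|\nabla\chi|\le9$.

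First, projection does not increase $\Psi$. Indeed, if $z=(1+t)b$ with $|b|=1$ and $0<t\le\gamma$, then $\Phi(z)-\Phi(b)\ge t\omega(b)$, while
$$H(z)-H(b)=\omega(b)(\chi(z)-\chi(b))+t\chi(z)(\omega(b)-1)\le10\,t\,\omega(b).$$

Next, write
$$H(z)-H(a)=\omega(a)(\chi(z)-\chi(a))-\gamma\chi(z)\langle u,a^*\rangle.$$
Since $\chi(z)=\chi(a)+O(\gamma)$, the last term times $p$ has mean $O(w\eta+\gamma^2)=O(\gamma^2)$. For $a\notin\mathcal L$, the first term is nonnegative.

For $a\in\mathcal L$, put $v=|a|^2-1+w\in[0,w]$ and $j=2\gamma\langle a,u\rangle$. Then
$$w\chi(z)\ge(v+j)_+^2\ge v^2+2vj+j_+^2,\qquad \mathbb Ej_+^2=2\gamma^2|a|^2/d\ge\gamma^2/d.$$
By Lemma 3 and the hypothesis $\delta w\le k\gamma$,
$$\mathbb E\big[p\,(\chi(z)-\chi(a))\big]\ge-4\eta+\frac{p_0\gamma^2}{dw}\ge10\eta.$$
This cancels the boundary term in (10). Writing $J=\Psi(a+\gamma u)-\Psi(a)$, we obtain for all $a\in\mathbb B$
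$$\mathbb E[pJ]\le-\eta\Delta(a)+K\gamma^2+2\eta/T. \tag{11}$$

**Step 3: bounding the effect of corruption.** The function $\chi$ is $4$-Lipschitz in $|a|^2$ on $(1+\gamma)\mathbb B$. Hence
$$|J|\le K\gamma\big(|\langle a,u\rangle|+|\langle a^*,u\rangle|+\gamma\big).$$
So $|J|\le K\gamma$ always, and $|J|\le K\gamma q$ except with probability $4/T$. Corruption changes the probability of a step by at most $\min\{1,\beta|c_t|\}$. Since $\Psi(a_{t+1})-\Psi(a_t)\le Y_tJ$, (11) gives
$$\mathbb E[\Psi(a_{t+1})-\Psi(a_t)]\le-\eta\,\mathbb E\Delta(a_t)+K\big(\gamma^2+\gamma q\,\mathbb E|c_t|+1/T\big).$$
The function $\Psi$ is bounded by a constant on $\mathbb B$. Summing over $t$ yields
$$\sum_t\mathbb E\Delta(a_t)\le\frac K\eta\,(1+\gamma^2T+\gamma qC)\le K\Big(Q+\frac{C\sqrt{d\log T}}\delta\Big).$$
Finally, $\Delta(a_t')\le\Delta(a_t)+\delta$ and $\delta T\le Q$. ∎

## Appendix E. Proofs for Propositions 1 and 2

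**Proof for Proposition 1.** The tuning in part 1 satisfies the hypothesis of Theorem 3. The three terms of that bound obey
$$\frac d{\gamma\delta}\le\frac{K(dT)^3}{A^3}\le KA,\qquad\frac{d\gamma T}\delta=KA\sqrt{\log T},\qquad\frac{C\sqrt{d\log T}}\delta=\frac{dTC\sqrt{\log T}}A.$$

For parts 2 and 3, note that $Q\ge2d\sqrt T/\delta$. Minimizing the bounds of Theorem 2 over $\delta$, with $C=0$, gives the first claim in each part. If $W(0)\le A\le kT$, Theorem 2 forces $\delta\le KA\log T/(\sqrt d\,T)$. If $W^{\rm all}\le A\le kT$, it forces $\delta\le KA\log^2T/(dT)$. Substituting these into the term $\sqrt d\,C/(\delta\log T)$ gives the second claims. ∎

**Proof for Proposition 2.** We may assume $\gamma\le\delta/d$, since otherwise $Q\ge T$. In particular $\gamma\le q$. No probe leaves $\mathbb B$, so the last term of Lemma 2 vanishes. For $a^\circ=(1-\delta)a^*$, it follows that $\langle g(a),a^\circ-a\rangle\ge\Delta(a)-6\delta$.

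Use the potential $\frac12|a-a^\circ|^2$, which projection onto $(1-\delta)\mathbb B$ does not increase. By Lemma 3, its unprojected increment $J=\gamma\langle a-a^\circ,u\rangle+\gamma^2/2$ satisfies
$$\mathbb E[pJ]\le-\eta\Delta(a)+K\eta\delta+\gamma^2/2.$$
Step 3 of Appendix D now applies with $a^\circ$ in place of $a^*$, and gives the stated bound with the additional term $K\delta T$. ∎
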